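\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\sA}{\sigma_{\bm A}^2}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of the Effective Dynamics of a Bayesian\\
Inference Algorithm by Matching Two Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\c{C}akmak and Opper used a dynamical functional calculation to find the
large-system law of one node of a message passing algorithm for Gaussian latent
variable models with rotation invariant covariance. We give a short,
self-contained proof of their result. We sample the claimed limit process in the
basis of the nodes, and a companion process in the eigenbasis of the covariance.
The rotation that matches the Gram--Schmidt bases of the two samples has exactly
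the law required by the model, and it makes the first sample an approximate
trajectory of the algorithm. The proof needs no regularity of the likelihood, no
bound on the spectrum and no nondegeneracy of the two-time covariance. We also
recover their convergence rate under a condition implicit in its derivation, and
show that the rate can fail without it.
\end{abstract}

\section{Introduction}
The iterates of a message passing algorithm on a large random system can often
be described by a scalar stochastic process. \c{C}akmak and Opper \cite{CO20}
found such a description for an algorithm that solves the
Thouless--Anderson--Palmer (TAP) equations of a Gaussian latent variable model
with a rotation invariant covariance matrix. Their main result says that the
field at a node is a multiple of the teacher plus a Gaussian process with an
explicit two-time covariance. They obtained it from dynamical functional theory,
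through a spherical integral, an expansion in free cumulants and a formal saddle
point.

Results of this kind have been proved in two ways. The first is the conditioning
method \cite{Bolthausen,BM}, which was adapted to Haar matrices in
\cite{RSF,Takeuchi,Fan} and to nonlinear observations in \cite{FRS,ZJVM}. Under
regularity assumptions, these works already give Gaussian limits for whole
trajectories. The most economical version that we know replaces the Haar matrix
by a sequence of Gaussian vectors, following Lu \cite{Lu}; see
\cite{CYFCL,CO26}. In these proofs one orthogonalizes the iterates themselves,
whose statistics are not known in advance. Their Gaussian behavior and the
convergence of their overlaps must therefore be proved together, one matrix
multiplication at a time. Singular covariances are commonly excluded, or removed
by a perturbation \cite{BMN}. The second way expands polynomial iterations in
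diagrams \cite{DLS,WZF,GJKP}. It also yields universality, but it needs
combinatorial estimates and, for other nonlinearities, an approximation step.

Here we start from the answer and construct the matrix. We draw two samples with
known statistics, orthonormalize each on its own, and take the rotation that
maps one basis to the other. A lemma of a few lines gives the exact law of this
rotation. The only limit theorem is then a law of large numbers for the two
samples, proved by Chebyshev's inequality. We never compute the conditional law
of an iterate, and singular covariances are handled by deleting columns.

The closest earlier argument is that of Reeves \cite{Reeves}. For Gaussian
matrices and Lipschitz nonlinearities, he orthogonalizes along the comparison
process instead of the algorithm and concludes by stability. Our proof shares
this plan. A Gaussian matrix is also assembled from previously drawn vectors in
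\cite{CSX}. Our lemma iterates the classical recursive description of Haar
measure \cite{DS}, which is also the basis of \cite[Lemma 1]{Lu}. The pair of
scalar processes and their orthogonality relations are familiar from orthogonal
and vector approximate message passing \cite{MaPing,RSF}. What we add is the
construction of the Haar matrix from two separately sampled processes, and the
observation that the Bayesian form of the nonlinearity makes regularity
assumptions unnecessary.

Sections 2 and 3 define the model and the algorithm. Section 4 states the
results and explains the idea of the proof, and Section 5 concludes. The whole
proof of the main theorem is in Appendix~\ref{main}. Appendices~\ref{rate}
and~\ref{example} concern only the convergence rate.

\section{The latent Gaussian model}
Bold letters denote vectors and matrices, scalar functions act on vectors
componentwise, and $\langle\bm x\rangle\doteq N^{-1}\sum_{i\le N}x_i$. The data
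are generated by
\begin{equation}
\bm K=\bm O^\top\diag(\bm d)\bm O,\qquad
\bm\theta\sim\mathcal N(\bm 0,\bm K),\qquad y_i\sim p(y|\theta_i),
\end{equation}
where $\bm O$ is an $N\times N$ Haar orthogonal matrix and $d_i\ge0$. The
likelihood $p(y|\theta)$ is any jointly measurable density with respect to a
$\sigma$-finite measure on the real line. Discrete labels, including those of
the noisy or noiseless perceptron, are thus allowed.

The thermodynamic limit means that the empirical distribution of $\bm d$
converges weakly to the law of a random variable $d$, and that
\begin{equation}
\langle\bm d\rangle\to q\doteq\E[d]\in(0,\infty).\label{spec}
\end{equation}
We take $\bm d$ to be deterministic. A random spectrum that is independent of
$\bm O$ and meets our assumptions in probability is covered by conditioning on
it along almost surely convergent subsequences.

For the initial state $\bm\rho(0)$ of the algorithm we assume that, given
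$(\bm O,\bm\theta)$, the pairs $(y_i,\rho_i(0))$ are drawn independently from a
fixed kernel evaluated at $\theta_i$. We write $(\theta,y,\rho(0))$ for the
scalar variables obtained from this kernel with $\theta\sim\mathcal N(0,q)$, and
assume that $\rho(0)$ has finite moments. Examples are $\bm\rho(0)=\bm0$ and an
independent Gaussian start.

\section{The iterative algorithm}
Let $m_\nu(\rho,y)$ and $m'_\nu(\rho,y)=\partial_\rho m_\nu(\rho,y)$ be the mean
and the variance of the density in $\theta$ proportional to
$p(y|\theta)e^{-\nu\theta^2/2+\rho\theta}$. The static parameters
$\chi,\lambda,\nu$ satisfy
\begin{equation}
\chi=\E\Big[\frac{d}{1+\lambda d}\Big]=\frac1{\lambda+\nu},\qquad
\kappa\doteq\nu-\frac1q.\label{static}
\end{equation}
In \cite{CO20} they are fixed by adding the replica-symmetric (RS) equation
\begin{equation}
\chi=\E_{rs}[m'_\nu(\rho,y)],\qquad
p_{rs}(\theta,y,\rho)\doteq\mathcal N(\theta|0,q)\,p(y|\theta)\,
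\mathcal N(\rho|\kappa\theta,\kappa).\label{rs}
\end{equation}
Then $\kappa\ge0$ because it is a variance. Also $\lambda\ge0$, because $\chi$
and $1/\nu$ are the minimal mean square errors for $\theta$ given $(\rho,y)$ and
given $\rho$. The formulas to be proved divide by both numbers, so we assume
$\kappa,\lambda>0$. Equation \eqref{rs} will be needed only for the convergence
rate. We set
\begin{equation}
a(x)\doteq\frac{x}{\chi(1+\lambda x)}-1,\qquad
\bm A\doteq\bm O^\top\diag(a(\bm d))\bm O,\qquad
f_\eta(\rho,y)\doteq\frac{m_\nu(\rho,y)}\eta-\rho.
\end{equation}
The function $a$ is bounded on $[0,\infty)$, and $\E[a(d)]=0$. Let
$\sA\doteq\E[a(d)^2]$. The algorithm of \cite{CO20} is
\begin{equation}
\eta(t)=\langle m'_\nu(\bm\rho(t-1),\bm y)\rangle,\qquad
\bm\rho(t)=\bm Af_{\eta(t)}(\bm\rho(t-1),\bm y),\qquad t\ge1.\label{alg}
\end{equation}
In practice its parameters are computed from the spectrum at finite $N$. We
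therefore let \eqref{alg}, including the matrix $\bm A$, be run with any values
$(\chi_N,\lambda_N,\nu_N)\to(\chi,\lambda,\nu)$. Everywhere else, $a$ and $f$
are formed with the limiting values.

\section{The results of the matching construction}
The \emph{effective process} is
\begin{equation}
\rho(t)=\phi(t)+\kappa(t)\theta,\qquad t\ge1,\label{eff}
\end{equation}
where $\{\phi(t)\}$ is a centered Gaussian process with covariance $\C_\phi$,
independent of $(\theta,y,\rho(0))$. With
\begin{equation}
\chi(t)\doteq\E[m'_\nu(\rho(t-1),y)],\qquad
\gamma(t)\doteq f_{\chi(t)}(\rho(t-1),y),
\end{equation}
its order parameters are defined recursively by
\begin{align}
\kappa(t)&=\frac{\kappa}{q\lambda}\E[\theta\gamma(t)],\label{kap}\\
\C_\phi(t,s)&=\sA\E[\gamma(t)\gamma(s)]+
\frac{\kappa(t)\kappa(s)}{\kappa^2}\big(\kappa-\sA(\lambda+q\lambda^2)\big).
\label{cov}
\end{align}
We write $\bm x\simeq\bm x'$ if $\|\bm x-\bm x'\|^2/N\to0$ in probability.

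\begin{theorem}
The effective process is well defined. Fix $T$. The model can be realized
together with vectors $\bm\phi(1),\dots,\bm\phi(T)$, whose $N$ rows are
independent copies of $\{\phi(t)\}_{t\le T}$ and are independent of
$(\bm\theta,\bm y,\bm\rho(0))$, so that
\begin{equation}
\bm\rho(t)\simeq\bm\phi(t)+\kappa(t)\bm\theta,\qquad1\le t\le T.\label{coupling}
\end{equation}
For each node $i$, the variables $(\theta_i,y_i,\rho_i(1),\dots,\rho_i(T))$
converge in law to $(\theta,y,\rho(1),\dots,\rho(T))$. In particular, the
averaged generating functional satisfies
\begin{equation}
\lim_{N\to\infty}\E\big[e^{{\rm i}\sum_{t=1}^Tl(t)\rho_i(t)}\big]
=\E\big[e^{{\rm i}\sum_{t=1}^Tl(t)(\phi(t)+\kappa(t)\theta)}\big].\label{gen}
\end{equation}
Moreover, $\eta(t)\to\chi(t)$ and
$N^{-1}\bm\rho(t)^\top\bm\rho(s)\to\C_\phi(t,s)+q\kappa(t)\kappa(s)$ in
probability.
\end{theorem}

Equations \eqref{eff}--\eqref{cov} and \eqref{gen} are the main result of
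\cite[Section 5]{CO20}, where the self-averaging of $\eta(t)$ is assumed.

\subsection{The idea of the proof}
In the eigenbasis of $\bm K$, applying $\bm A$ means multiplying by $a(d)$. We
define a second scalar process, with $\tilde\rho(t)=a(d)\tilde\gamma(t)$, and
compare the lists
\begin{equation}
\begin{array}{ccccccc}
u\doteq(\theta,&\gamma(1),&\underline{\rho(1)},&\dots,&\gamma(T),&
\underline{\rho(T)}\,),\\[4pt]
\tilde u\doteq(\tilde\theta,&\underline{\tilde\gamma(1)},&\tilde\rho(1),&\dots,&
\underline{\tilde\gamma(T)},&\tilde\rho(T)\,).
\end{array}\label{lists}
\end{equation}
They have two properties. First, they have the same inner products. Hence the
rotation that matches the Gram--Schmidt bases of two large samples nearly maps
one sample to the other. Second, each underlined entry is a linear combination
of earlier entries plus independent Gaussian noise. After the teacher, every
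position is underlined in one of the two lists, and this gives the rotation the
law of $\bm O$.

\subsection{The convergence rate}
Let $\Delta(t,s)\doteq\E[(\rho(t)-\rho(s))^2]$. Assume \eqref{rs}, and suppose
that the effective process converges to the RS solution. By this we mean that
$\Delta(t,s)\to0$ as $t,s\to\infty$ and that $\kappa(t)$ and $\C_\phi(t,t)$ tend
to $\kappa$. Let $\varepsilon(t,s)$ be the Euclidean distance between the values
at $t$ and at $s$ of the one-time parameters
$(\kappa(t),\C_\phi(t,t),\kappa(t+1),\chi(t+1))$. Appendix~\ref{rate} shows
that, as $t,s\to\infty$,
\begin{align}
\sqrt{\Delta(t+1,s+1)}&=\big(\sqrt{\mu_\rho}+o(1)\big)\sqrt{\Delta(t,s)}
+O(\varepsilon(t,s)),\label{expansion}\\
\mu_\rho&\doteq\frac{\sA}{\chi^2}\big(\E_{rs}[m'_\nu(\rho,y)^2]-\chi^2\big).
\end{align}
If $\Delta(t,s)>0$ for $t\ne s$ and $\varepsilon(t,s)^2=o(\Delta(t,s))$, this
gives the two rate formulas of \cite{CO20},
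\begin{equation}
\lim_{t,s\to\infty,\ t\neq s}\frac{\Delta(t+1,s+1)}{\Delta(t,s)}=\mu_\rho,\qquad
\lim_{t\to\infty}\frac1t\ln\Delta(t,\infty)=\ln\mu_\rho.\label{rates}
\end{equation}
The condition on $\varepsilon$ is implicit in \cite{CO20}, where the recursion
for $\Delta$ is differentiated with the one-time parameters held fixed. It holds
with $\varepsilon=0$ for the stationary start $(\theta,y,\rho(0))\sim p_{rs}$, a
type of initialization also used in \cite{LFSW}. It cannot simply be dropped:
Appendix~\ref{example} gives a model that converges to the RS solution more
slowly than \eqref{rates} predicts.

\section{Summary and Outlook}
The effective process of \cite{CO20} follows from an identity between two scalar
Gram matrices and an exact construction of the Haar matrix. The rest of the
proof is a law of large numbers and a continuity estimate. The absence of memory
terms comes from the relations $\E[a(d)]=0$ and $\E[f'_{\chi(t)}]=0$, which make
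the mixed inner products of the two lists agree.

In this generality the argument gives convergence in probability at fixed $T$,
with no finite-size bound. It also uses exact rotation invariance, so it does
not cover the signed Hadamard matrices simulated in \cite{CO20}. For structured
matrices of that kind, the methods of \cite{DLS,WZF,GJKP} remain the natural
tools.

\appendix
\numberwithin{equation}{section}
\section{Derivation of the effective process}\label{main}
We begin with a bound that holds for every likelihood. Let
$h(y)\doteq\E[\theta^2|y]$, which has finite moments by Jensen's inequality. For
$|\hat\nu-\nu|\le\kappa/2$,
\begin{equation}
m_{\hat\nu}(\rho,y)^2+m'_{\hat\nu}(\rho,y)\le C\big(\rho^2+h(y)\big).
\label{growth}
\end{equation}
To see this, put $\hat\kappa\doteq\hat\nu-1/q\ge\kappa/2$ and
$X\doteq(\theta-\rho/\hat\kappa)^2$. The left side is the second moment of
$\theta$ when its law given $y$ is reweighted by $e^{-\hat\kappa X/2}$. A weight
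that decreases with $X$ cannot raise the mean of $X$. The reweighted mean of $X$
is thus at most $2h(y)+2\rho^2/\hat\kappa^2$, and \eqref{growth} follows from
$\theta^2\le2X+2\rho^2/\hat\kappa^2$. By dominated convergence, $m_{\hat\nu}$
and $m'_{\hat\nu}$ are smooth in $(\hat\nu,\rho)$. Also $m'_{\hat\nu}>0$, as it
is the variance of a density. All this holds for almost every $y$. The
exceptional labels have probability zero at large finite $N$ too, since
$\theta_i$ has a density.

\subsection{The two lists have the same inner products}
Suppose that the effective process is defined up to time $T-1$. By
\eqref{growth}, the variables $\gamma(1),\dots,\gamma(T)$ are defined and have
finite moments. Put
$b(t)\doteq\E[\theta\gamma(t)]/q=\lambda\kappa(t)/\kappa$. Given $d$, let
$\tilde\theta\sim\mathcal N(0,d)$. Independently, let $\{\psi(t)\}$ be centered
Gaussian with
\[
\E[\psi(t)\psi(s)]=\E\big[(\gamma(t)-b(t)\theta)(\gamma(s)-b(s)\theta)\big]
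=\E[\gamma(t)\gamma(s)]-qb(t)b(s).
\]
Writing $a$ for $a(d)$, define
\begin{equation}
\tilde\gamma(t)\doteq\psi(t)+b(t)\tilde\theta,\qquad
\tilde\rho(t)\doteq a\,\tilde\gamma(t).\label{companion}
\end{equation}
By construction, $(\tilde\theta,\{\tilde\gamma(t)\})$ has the same inner
products as $(\theta,\{\gamma(t)\})$.

The definition of $a$ and \eqref{static} give $\lambda ad=\nu d-1-a$. Averaging
this identity against $1$ and against $\lambda a$, we get
\[
\lambda\E[ad]=q\kappa,\qquad\lambda^2\E[a^2d]=\kappa+q\kappa^2-\lambda\sA.
\]
Together with $\E[a]=0$ and \eqref{cov}, these yield
\begin{equation}
\begin{aligned}
\E[\tilde\theta\tilde\rho(s)]&=q\kappa(s),\qquad
\E[\tilde\gamma(t)\tilde\rho(s)]=qb(t)\kappa(s),\\
\E[\tilde\rho(t)\tilde\rho(s)]&=\sA\E[\psi(t)\psi(s)]+b(t)b(s)\E[a^2d]
=\C_\phi(t,s)+q\kappa(t)\kappa(s).
\end{aligned}\label{products}
\end{equation}
Thus $\C_\phi$ is the Gram matrix of the variables
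$\tilde\rho(t)-\kappa(t)\tilde\theta$. It is positive semidefinite, so the
effective process extends to time $T$.

The variables without tildes also satisfy \eqref{products}. The first and third
relations follow from \eqref{eff}. The second amounts to
$\E[\gamma(t)\phi(s)]=0$. For $t=1$ this holds by independence. For $t\ge2$,
Gaussian integration by parts, justified by \eqref{growth}, gives
\[
\E[\gamma(t)\phi(s)]=\C_\phi(t-1,s)\,
\E\Big[\frac{m'_\nu(\rho(t-1),y)}{\chi(t)}-1\Big]=0.
\]
Hence the two lists \eqref{lists} have the same Gram matrix, which we call $S$.

\subsection{Sampling the two lists}
In the model, $\tilde{\bm\theta}\doteq\bm O\bm\theta$ has independent entries
$\mathcal N(0,d_i)$ and is independent of $\bm O$. We keep
$\mathcal D\doteq(\bm\theta,\tilde{\bm\theta},\bm y,\bm\rho(0))$ and discard
$\bm O$. Independently of $\mathcal D$ and of each other, we draw $N$
independent copies of $\{\phi(t)\}$ and $N$ independent copies of $\{\psi(t)\}$.
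With $\bm\rho_*(0)\doteq\bm\rho(0)$, set
\begin{align*}
\bm\rho_*(t)&\doteq\bm\phi(t)+\kappa(t)\bm\theta,&
\bm\gamma_*(t)&\doteq f_{\chi(t)}(\bm\rho_*(t-1),\bm y),\\
\tilde{\bm\gamma}(t)&\doteq\bm\psi(t)+b(t)\tilde{\bm\theta},&
\tilde{\bm\rho}(t)&\doteq\diag(a(\bm d))\tilde{\bm\gamma}(t).
\end{align*}
Let $\bm U\doteq[\bm\theta,\bm\gamma_*(1),\bm\rho_*(1),\dots]$ and
$\tilde{\bm U}\doteq[\tilde{\bm\theta},\tilde{\bm\gamma}(1),
\tilde{\bm\rho}(1),\dots]$ be the $N\times(2T+1)$ matrices ordered as in
\eqref{lists}. We claim that, in probability,
\begin{equation}
N^{-1}\tilde{\bm U}^\top\tilde{\bm U}\to S,\qquad
N^{-1}\bm U^\top\bm U\to S.\label{gram}
\end{equation}

An entry of the first matrix is an average of independent terms. Their means
have the form $a(d_i)^k(c_1d_i+c_2)$ with $k\le2$, and their variances are at
most $C(1+d_i)^2$. By \eqref{spec} the empirical distributions of $\bm d$ are
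uniformly integrable. So the mean of the average converges to the entry of $S$,
and $\max_id_i=o(N)$. The variance of the average is at most
$CN^{-1}\max_i(1+d_i)\langle1+\bm d\rangle\to0$. This proves the first limit. In
particular, $q_N\doteq\|\bm\theta\|^2/N=\|\tilde{\bm\theta}\|^2/N\to q$.

For the second limit, let
$x_i\doteq(\theta_i,y_i,\rho_i(0),\{\phi_i(t)\})$, and let $x$ be its scalar
counterpart. We show more generally that, for measurable $F$ with
$\E[F(x)^4]<\infty$,
\begin{equation}
N^{-1}\textstyle\sum_{i\le N}F(x_i)\to\E[F(x)]\quad\text{in probability}.
\label{lln}
\end{equation}
We may take $\E[F(x)]=0$ and, by conditioning, treat $q_N\to q$ as
deterministic. Then $\bm\theta$ is uniform on a sphere. Relative to two
independent copies of $x$, the pair $(x_1,x_2)$ therefore has the density
\[
\ell_N=\frac{(N-2)q}{Nq_N}\Big(1-\frac{r^2}{Nq_N}\Big)_+^{(N-4)/2}e^{r^2/(2q)},
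\qquad r^2\doteq\theta_1^2+\theta_2^2.
\]
This tends to $1$ pointwise. For large $N$ it is at most $2e^{r^2/(6q)}$, which
is square integrable. By Cauchy--Schwarz and dominated convergence,
$\E[F(x_1)^2]$ stays bounded and $\E[F(x_1)F(x_2)]\to0$. The $x_i$ are
exchangeable, so Chebyshev's inequality gives \eqref{lln}.

\subsection{Matching the two bases}
We use one property of Haar measure. Let $V,\tilde V$ be Euclidean spaces of
equal dimension, and fix a unit vector $\bm v\in V$. A random isometry
$\bm O:V\to\tilde V$ is Haar if and only if
\begin{itemize}
\item[(H)] $\bm O\bm v$ is uniform on the unit sphere and, given $\bm O\bm v$,
the restriction $\bm v^\perp\to(\bm O\bm v)^\perp$ is Haar.
\end{itemize}
Indeed, (H) specifies a single law, and that law is invariant under the
orthogonal maps of $\tilde V$.

Call the $k$th vector of a random orthonormal basis \emph{fresh} if, given its
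predecessors, it is uniform among the unit vectors orthogonal to them.

\begin{lemma}
Let $(\bm v_k)$ and $(\tilde{\bm v}_k)$ be independent random orthonormal bases
of $V$ and $\tilde V$. Suppose that for each $k$ at least one of
$\bm v_k,\tilde{\bm v}_k$ is fresh. Then the isometry
$\bm O:\bm v_k\mapsto\tilde{\bm v}_k$ is Haar.
\end{lemma}

\begin{proof}
We use induction on the dimension, the case of dimension zero being trivial.
Given $(\bm v_1,\tilde{\bm v}_1)$, the remaining vectors are independent bases
that satisfy the hypothesis. So the restriction
$\bm v_1^\perp\to\tilde{\bm v}_1^\perp$ is conditionally Haar. Exchanging the
bases inverts $\bm O$, so we may suppose that $\tilde{\bm v}_1$ is fresh. Then
$\bm O\bm v_1=\tilde{\bm v}_1$ is uniform given $\bm v_1$. Thus (H) holds given
$\bm v_1$.
\end{proof}

\paragraph{The construction.}
Delete from the lists \eqref{lists} every entry that is almost surely a linear
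combination of its predecessors. This depends only on $S$, so the same positions
are deleted in both lists. The retained entries have a positive definite Gram
matrix $S_0$. Let $\bm U_0$ and $\tilde{\bm U}_0$ consist of the retained
columns. Extend each to a square matrix with new independent standard Gaussian
columns, and apply Gram--Schmidt. If a residual vanishes, choose a unit vector
orthogonal to the preceding ones by a fixed measurable rule. This gives bases
$(\bm v_k)$ and $(\tilde{\bm v}_k)$ of $\mathbb R^N$, and we define
\begin{equation}
\bm O\doteq\textstyle\sum_{k\le N}\tilde{\bm v}_k\bm v_k^\top.\label{O}
\end{equation}

\paragraph{The law of $\bm O$.}
In the model, given $\mathcal D$, the matrix $\bm O$ sends $\bm\theta$ to
$\tilde{\bm\theta}$ and is Haar from $\bm\theta^\perp$ to
$\tilde{\bm\theta}^\perp$. This is (H) for $\bm O^\top$ with
$\bm v=\tilde{\bm\theta}/\|\tilde{\bm\theta}\|$, since $(\bm y,\bm\rho(0))$
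depends on $\bm O$ only through $\bm\theta$. We check that \eqref{O} has the
same conditional law.

Fix $\mathcal D$. The first basis vectors are $\bm\theta$ and
$\tilde{\bm\theta}$ divided by their common norm, so
$\bm O\bm\theta=\tilde{\bm\theta}$. The two bases are independent, since one is
built from $\bm\phi$ and the other from $\bm\psi$. Regressing $\phi(t)$ on its
past gives
\[
\bm\rho_*(t)\in c_t\bm z(t)+
\operatorname{span}\{\bm\theta,\bm\rho_*(1),\dots,\bm\rho_*(t-1)\},
\]
where $c_t\ge0$ is a constant and $\bm z(t)$ is a standard Gaussian vector
independent of all earlier columns of $\bm U$. The column $\bm\rho_*(t)$ is
deleted exactly when $c_t=0$, so deletions do not change these spans. If it is
retained, its Gram--Schmidt residual is the projection of $c_t\bm z(t)$ onto the
orthogonal complement of the earlier basis vectors. Its basis vector is
therefore fresh. The same argument, with $\psi$ in place of $\phi$, applies to
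each retained $\tilde{\bm\gamma}(t)$. The added Gaussian columns also give fresh
vectors. Every position $k\ge2$ is now covered, and the lemma applies to
$V=\bm\theta^\perp$ and $\tilde V=\tilde{\bm\theta}^\perp$. Hence
$(\mathcal D,\bm O)$ has exactly the law of the model.

\paragraph{The action of $\bm O$.}
Let $\bm R$ and $\tilde{\bm R}$ be the triangular Gram--Schmidt factors of
$\bm U_0$ and $\tilde{\bm U}_0$. By \eqref{gram} and the continuity of the
Cholesky factorization at $S_0$, the matrices $\bm R/\sqrt N$ and
$\tilde{\bm R}/\sqrt N$ have the same limit. Therefore
\[
N^{-1/2}\|\bm O\bm U_0-\tilde{\bm U}_0\|_F
=N^{-1/2}\|\bm R-\tilde{\bm R}\|_F\to0\quad\text{in probability}.
\]
Again by \eqref{gram}, each deleted column agrees, in the sense of $\simeq$,
with a fixed combination of retained columns, and the coefficients are the same
in $\bm U$ and $\tilde{\bm U}$. So
$\bm O\bm\gamma_*(t)\simeq\tilde{\bm\gamma}(t)$ and
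$\bm O\bm\rho_*(t)\simeq\tilde{\bm\rho}(t)$ for all $1\le t\le T$. The function
$a$ is bounded, and its version with parameters $(\chi_N,\lambda_N)$ converges
to it uniformly on $[0,\infty)$. We conclude that
\begin{equation}
\bm A\bm\gamma_*(t)\simeq\bm O^\top\diag(a(\bm d))\tilde{\bm\gamma}(t)
=\bm O^\top\tilde{\bm\rho}(t)\simeq\bm\rho_*(t).\label{approx}
\end{equation}
Thus the sample of the effective process is an approximate trajectory of the
algorithm.

\subsection{Comparison with the true trajectory}
Run \eqref{alg} with the matrix \eqref{O}. We show by induction that
$\bm\rho(t)\simeq\bm\rho_*(t)$, which is trivial for $t=0$. In place of a
Lipschitz bound we use
\begin{align*}
H_{\hat\nu}(\rho,\delta,y)&\doteq
|m_{\hat\nu}(\rho+\delta,y)-m_\nu(\rho,y)|^2+
|m'_{\hat\nu}(\rho+\delta,y)-m'_\nu(\rho,y)|,\\
\omega_L(\rho,y)&\doteq\sup\big\{H_{\hat\nu}(\rho,\delta,y)-L\delta^2:\
\delta\in\mathbb R,\ |\hat\nu-\nu|\le1/L\big\}.
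\end{align*}
By \eqref{growth}, $H_{\hat\nu}\le C(\delta^2+\rho^2+h(y))$. For large $L$ it
follows that $0\le\omega_L\le C(\rho^2+h(y))$, and that only values
$\delta^2\le2C(\rho^2+h(y))/L$ matter in the supremum. By continuity,
$\omega_L\to0$ pointwise as $L\to\infty$.

Suppose that $\bm\delta\doteq\bm\rho(t-1)-\bm\rho_*(t-1)\simeq\bm0$. For fixed
large $L$ and $N\to\infty$, \eqref{lln} gives
\[
\langle H_{\nu_N}(\bm\rho_*(t-1),\bm\delta,\bm y)\rangle
\le\frac LN\|\bm\delta\|^2+\langle\omega_L(\bm\rho_*(t-1),\bm y)\rangle
\to\E[\omega_L(\rho(t-1),y)].
\]
The limit tends to zero as $L\to\infty$ by dominated convergence, so the left
side tends to zero in probability. With \eqref{lln}, this yields
\[
\eta(t)\to\chi(t)>0,\qquad
\frac{m_{\nu_N}(\bm\rho(t-1),\bm y)}{\eta(t)}-\bm\rho(t-1)\simeq\bm\gamma_*(t).
\]
Since $\bm A$ has bounded norm, \eqref{approx} gives
$\bm\rho(t)\simeq\bm A\bm\gamma_*(t)\simeq\bm\rho_*(t)$. This proves
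\eqref{coupling}, and \eqref{gram} then gives the limits of the overlaps.

Finally, let $F$ be a bounded Lipschitz function of
$(\theta,y,\rho(1),\dots,\rho(T))$. By \eqref{coupling} and \eqref{lln}, its
average over the nodes converges to $\E[F]$ in probability, and hence in mean.
The nodes of the model are exchangeable, so the expectation of $F$ at any one
node converges to $\E[F]$. This is convergence in law, and it includes
\eqref{gen}. \qed

\section{Derivation of \eqref{expansion} and \eqref{rates}}\label{rate}
We first check that $p_{rs}$ is stationary, as observed in \cite{CO20}. Under
$p_{rs}$, the functions $m_\nu$ and $m'_\nu$ are the conditional mean and
variance of $\theta$ given $(\rho,y)$. So $\E_{rs}[\theta m_\nu]=q-\chi$. For
$\gamma\doteq f_\chi(\rho,y)$ we also have
$\E_{rs}[m_\nu\gamma]=\E_{rs}[\theta\gamma]$, and integration by parts gives
$\E_{rs}[\rho\gamma]=\kappa\E_{rs}[\theta\gamma]$. Therefore
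\begin{equation}
\E_{rs}[\theta\gamma]=\frac{q-\chi}\chi-q\kappa=q\lambda,\qquad
\E_{rs}[\gamma^2]=\Big(\frac1\chi-\kappa\Big)q\lambda=\lambda+q\lambda^2.
\label{fixed}
\end{equation}
Thus $\kappa(t)=\C_\phi(t,t)=\kappa$ is a fixed point of \eqref{kap} and
\eqref{cov}.

Now write $\Delta=\Delta(t,s)$, $\varepsilon=\varepsilon(t,s)$ and
$\delta\doteq\rho(t)-\rho(s)$, and let $\|\cdot\|_p$ be the norm of $L^p$. By
\eqref{eff} and \eqref{cov},
\begin{equation}
\Delta(t+1,s+1)=\sA\|\gamma(t+1)-\gamma(s+1)\|_2^2
+c\,(\kappa(t+1)-\kappa(s+1))^2\label{exact}
\end{equation}
for a constant $c$. Put $\bar\rho\doteq(\rho(t)+\rho(s))/2$ and
$G\doteq f'_\chi(\bar\rho,y)$, and let $\rho$ be the $L^2$ limit of $\rho(t)$.
Then $(\theta,y,\rho)\sim p_{rs}$. By continuity and \eqref{growth}, we have
$\chi(t)\to\chi$, and both $G$ and
$\int_0^1f'_{\chi(t+1)}(\rho(s)+v\delta,y)\,{\rm d}v$ tend to $f'_\chi(\rho,y)$
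in $L^4$. Since $\delta$ is centered Gaussian,
$\|\delta\|_4=3^{1/4}\sqrt\Delta$. H\"older's inequality gives
\[
\|\gamma(t+1)-\gamma(s+1)-G\delta\|_2=o(\sqrt\Delta)+O(\varepsilon),
\]
where the last term accounts for $\chi(t+1)-\chi(s+1)$.

The covariances of $\delta$ with $\theta$ and with
$\bar\phi\doteq(\phi(t)+\phi(s))/2$ are $q(\kappa(t)-\kappa(s))$ and
$(\C_\phi(t,t)-\C_\phi(s,s))/2$. Both are $O(\varepsilon)$, while
$\E[\bar\phi^2]\to\kappa>0$. Gaussian regression on $(\theta,\bar\phi)$ thus
writes $\delta$ as a term of size $O(\varepsilon)$ in $L^4$ plus a term
independent of $(\theta,y,\bar\phi)$, and hence of $G$. It follows that
$\|G\delta\|_2=\|G\|_2\sqrt\Delta+O(\varepsilon)$. Since
$\sA\|G\|_2^2\to\mu_\rho$, equation \eqref{exact} gives \eqref{expansion}.

If $\varepsilon^2=o(\Delta)$, the first limit in \eqref{rates} follows at once.
That limit implies the second. Indeed, letting $s\to\infty$ in it gives
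$\Delta(t+1,\infty)=(\mu_\rho+o(1))\Delta(t,\infty)$. Here $\Delta(t,\infty)>0$
for large $t$, since otherwise $\Delta(t+1,\infty)$ and hence $\Delta(t,t+1)$
would vanish. It remains to take logarithms and average over $t$.

\section{A model with a slower rate}\label{example}
Take $q=\kappa=1$, $\nu=2$ and $\rho(0)=0$. Draw $z\sim\mathcal N(\theta,1)$.
With probability $e^{-z^2/2}$ report a missing label, coded as $y=0$, and
otherwise report $y=z$. A missing label has likelihood
$2^{-1/2}e^{-\theta^2/4}$, so
\[
m_\nu(\rho,0)=\tfrac25\rho,\qquad m_\nu(\rho,y)=\tfrac13(\rho+y)\quad(y\ne0).
\]
Hence $\chi(t)=\chi\doteq\E[m'_\nu]\in(\frac13,\frac25)$ and
$\lambda\doteq1/\chi-2\in(\frac12,1)$. The function $f_\chi$ is affine in
$\rho$. Its slope $g(y)$ has mean zero and satisfies $|g|\le\frac15$.

Next we choose a spectrum that satisfies \eqref{static} with small $\sA$. The
function $a$ is bounded and increasing, with $a(0)=-1$ and $a(\frac12)=0$. Let
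$d$ take two values $x\in[0,\frac12]$ and $M>1$, weighted so that $\E[d]=1$. The
weight of $M$ is at most $1/M$. For large $M$, the mean $\E[a(d)]$ is negative
at $x=0$ and positive at $x=\frac12$, so it vanishes for some $x$. For this
choice, \eqref{static} and \eqref{rs} hold, and
$\sA\le\|a\|_\infty\E|a(d)|\le2\|a\|_\infty^2/M$.

The recursion \eqref{kap} is now affine, with slope
$\beta\doteq\E[\theta^2g(y)]/\lambda$ and, by \eqref{fixed}, with fixed point
$1$. Thus $\kappa(t)=1-\beta^t$. We have $|\beta|\le\frac25$. Also $\beta<0$,
because $\E[g(y)|\theta]$ has mean zero and is strictly decreasing in
$\theta^2$. Since $\beta$ does not depend on $M$, we can fix $M$ so that
\[
\mu_\rho=\sA\E[g(y)^2]\le\sA/25<\beta^2.
\]
By \eqref{exact}, $\Delta(t+1,t+2)\le(\sA/25)\Delta(t,t+1)+O(\beta^{2t})$. These
increments decay geometrically, so $\Delta(t,s)\to0$. The limit of
$\C_\phi(t,t)$ is a fixed point of an affine map with slope $\mu_\rho<1$, and by
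\eqref{fixed} it equals $1$. The process therefore converges to the RS solution.
However,
\[
\Delta(t,\infty)\ge(\kappa(t)-1)^2=\beta^{2t}.
\]
So the second formula in \eqref{rates} fails, and with it the first.

\end{document}
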